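# Dilations of Log-Concave Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tull's category of log-concave channels models fuzzy reasoning between convex spaces. We ask whether every such channel can be carried out by drawing log-concave noise, testing membership of a convex set, and applying an affine map. For finite-dimensional spaces the answer is no, but it becomes yes once the channel is divided by a constant $\kappa_m$ depending only on the output dimension $m$. We identify the optimal constant with an extremal problem for surface area measures, and deduce that $\kappa_1=e$, that $\kappa_2=2\pi e^2/(3\sqrt3)$, and that $\kappa_m^{1/m}$ has order $m/\sqrt{\log m}$. The last lower bound uses the recent optimal reverse Urysohn inequality. We also obtain the sharp order, uniformly in the ambient dimension, for comparing the smallest projection of a convex set onto an $m$-dimensional subspace with its largest parallel section.

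## 1 Introduction

What does it take to run a fuzzy conceptual process? Tull [18] models such processes by the symmetric monoidal category $\mathbf{LCon}$ of *log-concave channels* between convex spaces. A morphism is a sub-probability kernel satisfying a Brunn–Minkowski type inequality. This definition is shown there to be canonical, but it gives no recipe for producing an output from an input.

Two kinds of morphism do come with a recipe. A *state* draws log-concave noise without looking at the input. A *partial affine map* tests whether its input lies in a convex set and, if so, transforms it affinely. We call a factorisation of a channel into these two steps a *dilation*, by analogy with Stinespring's theorem. Fuzzy concepts, Gaussian maps and all discard-preserving log-concave channels between finite-dimensional spaces turn out to have dilations. It is natural to ask whether every log-concave channel does.

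In this work we answer the question for convex subsets of Euclidean spaces. Some channels have no dilation. However, each has one after its probability of success is lowered by a constant factor, and this factor depends on neither the channel nor the dimension of its input. Writing $\kappa_m$ for the least number such that $\kappa_m^{-1}f$ has a dilation for every log-concave $f$ with outputs in $\mathbb R^m$, we prove that

$$\kappa_1=e,\qquad \kappa_2=\frac{2\pi e^2}{3\sqrt3},\qquad \frac{c\,m}{\sqrt{\log m}}\le\kappa_m^{1/m}\le\frac{C\,m}{\sqrt{\log m}}\quad(m\ge2).$$

Here and below $c,C>0$ are absolute constants. It follows that, up to scalars, the finite-dimensional part of $\mathbf{LCon}$ is generated by the partial affine maps and a single state. We also obtain the converse, asked for in [18, §6], to the construction of channels from densities.

The constant has a purely geometric meaning. Suppose all sections of an open convex set parallel to an $m$-dimensional subspace have volume at most $1$. How small can we make its image under a linear projection onto that subspace? We show that the worst case over all ambient dimensions is exactly $\beta_m=m^m\kappa_m/(e^m m!)$. In particular $\beta_2=4\pi/(3\sqrt3)$, and $\beta_m^{1/m}$ also has order $m/\sqrt{\log m}$.

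**Related work.** Affine maps with Gaussian noise form the Markov category $\mathbf{Gauss}$ of Fritz [6], which Stein and Samuelson relate to convex analysis [17]. On the geometric side, minimal-volume projections of *symmetric* bodies are the subject of Ostrovskii's theory of sufficient enlargements [11]. There a circumscribed parallelepiped is optimal, so the analogue of $\beta_m^{1/m}$ is at most $C\sqrt m$. Without symmetry the closest work we know is that of Rudelson [14] on sections of the difference body. His two theorems, combined with the Kadec–Snobar bound on projection constants [7] and the Rogers–Shephard inequality, give
$$c\sqrt m\le\beta_m^{1/m}\le Cm.$$
We show that neither bound has the right order.

Our proofs borrow the convex body which Lutwak, Yang and Zhang associate to a Sobolev function [9], and the standard lifting of a density to its epigraph. For the lower bound in high dimensions we use the reverse Urysohn inequality of Paouris and Pathak [12] and, independently, Bizeul [2].

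**Structure of article.** We recall log-concave channels (Section 2) and characterise those with a dilation (Section 3). Our main results, Theorems 17 and 21, give an exact formula for $\kappa_m$ (Section 4) and evaluate it (Section 5). We end with a toy example of a channel of maximal cost (Section 6).

## 2 Log-Concave Channels

Throughout, a *space* is a non-empty convex Borel subset of some $\mathbb R^n$. We write $x+_py=px+(1-p)y$, and $B$ for the closed Euclidean unit ball. A *channel* $f\colon X\to Y$ assigns to each $x\in X$, measurably, a sub-probability measure $f(x)=f(x,-)$ on $Y$. Channels compose by integration, and their tensor is given by product measures.

**Definition 1** ([18]). A channel $f\colon X\to Y$ is *log-concave* when
$$f(x+_px',A+_pA')\ge f(x,A)^pf(x',A')^{1-p}\tag{1}$$
for all $x,x'\in X$, $p\in(0,1)$, and convex Borel $A,A'$ with $A+_pA'$ Borel. We write $\mathbf{LCon}_{\rm fin}$ for the symmetric monoidal category of spaces and log-concave channels.

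When $Y\subseteq\mathbb R^m$ we also regard $f$ as a channel into $\mathbb R^m$. Then (1) holds for all compact convex $A,A'\subseteq\mathbb R^m$. To see this, approximate $A\cap Y$ and $A'\cap Y$ from inside by compact sets and take convex hulls. This is the only case of (1) that we use.

A *state* is a morphism out of the one-point space. A *partial affine map* $X\to Y$ is an affine map $h$ defined on a convex Borel subset of $X$. It is viewed as the log-concave channel which equals $\delta_{h(x)}$ on that subset and $0$ elsewhere. We extend affine maps on convex subsets of $\mathbb R^n$ to all of $\mathbb R^n$ without comment.

We will need the following classical facts.

**Lemma 2.**

1. (Borell [3, 4].) A probability measure on $\mathbb R^m$ is log-concave iff it has a log-concave density on the affine hull of its support. Such measures are closed under products, affine images and weak limits. The density decays exponentially, and we always take it to be upper semicontinuous.
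2. ([8, Lemma 5.5].) A log-concave probability density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$.
3. (Prékopa–Leindler; see [18, §6].) Convolutions of log-concave functions are log-concave. A log-concave Borel function $\rho$ on $X\times\mathbb R^m$ with $\int\rho(x,y)\,dy\le1$ for all $x$ defines a log-concave channel $x\mapsto\rho(x,y)\,dy$.
4. (Dubuc [5].) Let $p\in(0,1)$. If probability densities on $\mathbb R^m$ satisfy $h(y+_py')\ge g(y)^pg'(y')^{1-p}$ for all $y,y'$, then $g$ and $g'$ are almost everywhere translates of $h$, by vectors $b,b'$ with $b+_pb'=0$.

Two simple observations let us pass between channels and densities. Let $U_\varepsilon$ be the uniform distribution on $\varepsilon B\subseteq\mathbb R^m$.

**Lemma 3** (Smoothing). If $f\colon X\to\mathbb R^m$ is log-concave, then $f(x)*U_\varepsilon$ has the density
$$\rho_\varepsilon(x,y)=\frac{f(x,y+\varepsilon B)}{\operatorname{vol}(\varepsilon B)},$$
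which is bounded and jointly log-concave. Each non-zero $f(x)$ is a multiple of a log-concave probability measure.

*Proof.* Apply (1) to balls of radius $\varepsilon$. For the last claim let $\varepsilon\to0$ and use Lemma 2(1). ∎

**Lemma 4.** Let $\rho$ be log-concave on $\mathbb R^n\times\mathbb R^m$, and suppose that $\{\rho>0\}$ has non-empty interior $\Omega$. Let $q\ge0$ be upper semicontinuous and $a$ affine. Suppose that, for each $x$ in the projection of $\Omega$, we have $\rho(x,y)\le q(y-a(x))$ for almost all $y$. Then this inequality holds everywhere.

*Proof.* It holds throughout $\Omega$, since $\rho$ is continuous there and $q$ is upper semicontinuous. Now let $\rho(z)>0$ and $z_0\in\Omega$. For $p\in(0,1)$ we have $z+_pz_0\in\Omega$ and $\rho(z+_pz_0)\ge\rho(z)^p\rho(z_0)^{1-p}$. Let $p\to1$ and use upper semicontinuity again. ∎

## 3 Dilations

We can now state our question precisely.

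**Definition 5** (Dilations/Noisy affine maps). A *dilation* of $f\colon X\to Y$ is a factorisation
$$f=h\circ(\mathrm{id}_X\otimes\omega),$$
where $\omega$ is a log-concave probability measure on some $\mathbb R^d$ and $h\colon X\otimes\mathbb R^d\to Y$ is a partial affine map.

A *noisy affine map* is a channel $N\colon\mathbb R^n\to\mathbb R^m$ of the form $N(x)=\delta_{a(x)}*\nu$, with $a$ affine and $\nu$ a log-concave probability measure. We write $f\le\kappa N$ when $f(x)\le\kappa N(x)$ as measures for all $x\in X$.

Noisy affine maps appear in [18] as examples of log-concave channels. In fact they make up the whole Markov category inside $\mathbf{LCon}_{\rm fin}$, as a direct consequence of Dubuc's theorem.

**Proposition 6.** Any $f\colon X\to Y$ in $\mathbf{LCon}_{\rm fin}$ with $f(x,Y)=1$ for all $x$ is the restriction of a noisy affine map.

*Proof.* Let $a(x)$ be the mean of $f(x)$, which is also the mean of $f(x)*U_\varepsilon$. Apply Lemma 2(4) to the densities $\rho_\varepsilon(x,-)$, $\rho_\varepsilon(x',-)$ and $\rho_\varepsilon(x+_px',-)$. It shows that $a$ is affine and that $\delta_{-a(x)}*f(x)*U_\varepsilon$ does not depend on $x$. Let $\varepsilon\to0$. ∎

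For channels which may fail, having a dilation amounts to lying below one of these maps.

**Theorem 7** (Dilation is domination). For $f\colon X\to Y$ in $\mathbf{LCon}_{\rm fin}$, with $Y\subseteq\mathbb R^m$, the following are equivalent.

1. $f$ lies in the monoidal subcategory generated by the states and the partial affine maps.
2. $f\le N$ for some noisy affine map $N$.
3. $f$ has a dilation with $d\le m+1$.

*Proof.* Clearly (3) implies (1). A non-zero state lies below its normalisation, and a partial affine map lies below its affine extension. Noisy affine maps are closed under $\circ$ and $\otimes$ by Lemma 2(1), and both operations are monotone. Hence (1) implies (2).

Suppose that $f(x)\le\delta_{a(x)}*\nu$. After translating, we may assume that $\nu$ has an upper semicontinuous log-concave density $q$ on a linear subspace $V\subseteq\mathbb R^m$. For $x\in X$ and $z\in V$ put
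$$\rho(x,z)=\liminf_{k\to\infty}\frac{f\big(x,\;a(x)+z+k^{-1}(B\cap V)\big)}{\operatorname{vol}_V\big(k^{-1}(B\cap V)\big)}.$$
Then $\rho$ is Borel, and $\rho(x,z)\le q(z)$ by upper semicontinuity. Each quotient is jointly log-concave by (1), and so is their lower limit. By Lebesgue's differentiation theorem,
$$f(x,A)=\int_V1_A(a(x)+z)\,\rho(x,z)\,dz.\tag{2}$$

Let $\omega$ be the measure on $V\times\mathbb R$ with density $e^{-t}$ on the convex set $\{(z,t)\mid e^{-t}\le q(z)\}$. It is log-concave, with mass $\int q=1$. Define $h(x,z,t)=a(x)+z$ on the convex Borel set where $e^{-t}\le\rho(x,z)$ and $a(x)+z\in Y$. Since $\rho\le q$, integrating out $t$ shows that $h\circ(\mathrm{id}\otimes\omega)$ is given by (2). ∎

For example, every fuzzy concept has a dilation, because it lies below the discarding map. In general we measure the failure of domination as follows.

**Definition 8** (Cost). The *cost* of $f$ is
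$$\kappa(f)=\inf\{\kappa>0\mid f\le\kappa N\text{ for some noisy affine map }N\}.$$
For $m\geq1$ we write $\kappa_m$ for the supremum of $\kappa(f)$ over all spaces $X$ and all log-concave $f\colon X\to\mathbb R^m$.

Domination survives limits, in the following sense.

**Lemma 9** (Limits). Let $f,f_1,f_2,\dots$ assign finite measures on $\mathbb R^m$ to the points of a non-empty convex set $D\subseteq\mathbb R^n$. Suppose that, for each $x\in D$, we have $f(x)\ne0$ and
$$\int u\,df(x)\le\liminf_k\int u\,df_k(x)$$
for all continuous $u\ge0$ of compact support. If $f_k\le c_kN_k$ for noisy affine maps $N_k$, and $c_k\to\kappa<\infty$, then $f\le\kappa N$ for a noisy affine map $N$.

*Proof.* Write $N_k(x)=\delta_{a_k(x)}*\nu_k$ with $\nu_k$ of mean zero, and fix $x\in D$. There are $R,\theta>0$ such that $N_k(x,RB)\ge\theta$ for all large $k$. Each coordinate marginal of $N_k(x)$ is therefore a point mass, or has a density with supremum at least $\theta/2R$. By Lemma 2(2) its standard deviation is at most $2R/\theta$. Chebyshev's inequality then bounds its mean.

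So the $\nu_k$ are tight and $(a_k(x))_k$ is bounded for each $x\in D$. Choosing an affine basis in $D$, we find a subsequence along which $a_k\to a$ on $D$ and $\nu_k\to\nu$ weakly, with $a$ affine and $\nu$ log-concave. Then $N_k(x)\to\delta_{a(x)}*\nu$ weakly, and the claim follows. ∎

By (1), the set $D=\{x\mid f(x)\neq0\}$ is convex for any log-concave $f$. Taking $f_k=f$ on $D$ shows that the infimum in Definition 8 is attained whenever it is finite and $f\ne0$. Hence, for $\lambda\in(0,1]$,
$$\lambda f\text{ has a dilation}\iff\lambda\,\kappa(f)\le1.$$

## 4 The Cost of a Channel

To compute $\kappa_m$ we use some convex geometry, for which we refer to [16]. A *convex body* is a compact convex set with non-empty interior. Write $h_M$ for the support function of $M$, and $S_L$ for the surface area measure of $L$ on the sphere $\mathbb S^{m-1}$. For $m=1$ this is $\delta_1+\delta_{-1}$. The mixed volume
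$$V_1(L,M)=\frac1m\int h_M\,dS_L$$
is monotone in each argument, is invariant under applying one element of $SL_m$ to both, and has $V_1(L,L)=\operatorname{vol}L$. *Minkowski's inequality* states that
$$V_1(L,M)^m\ge(\operatorname{vol}L)^{m-1}\operatorname{vol}M.$$
For $m\ge2$, *Minkowski's existence theorem* states that the measures $S_L$ are precisely the finite measures $S$ with $\int u\,dS=0$ which are not supported in a hyperplane through the origin.

**Definition 10.** Let $L,M\subseteq\mathbb R^m$ be convex bodies. We call $M$ *admissible* for $L$ if there is a Borel map $w\colon\mathbb S^{m-1}\to M$ with
$$\int w(u)\,u^{\mathsf T}\,dS_L(u)=I.$$
Let $\gamma(L)$ be the infimum of $\operatorname{vol}M$ over admissible $M$, and let $\gamma_m$ be the supremum of $\gamma(L)$ over bodies of volume $1$.

Directly from the definition we have $\gamma_1=1$. In Section 5 we bound $\gamma_m$ for every $m$, using only the next lemma; in particular it is finite.

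**Lemma 11.**

1. $M$ is admissible for $L$ iff $\operatorname{tr}T\le mV_1(L,TM)$ for all $m\times m$ matrices $T$.
2. $\gamma$ is $SL_m$-invariant, and $\gamma(L)\le\gamma(L')$ whenever $L'\subseteq L$.
3. $\gamma(L)\le\gamma_m(\operatorname{vol}L)^{1-m}$, and the supremum defining $\gamma_m$ may be restricted to polytopes.

*Proof.* The matrices $Q=\int wu^{\mathsf T}dS_L$, for $M$-valued $w$, form a convex set. It is compact, since these $w$ form a weakly compact subset of $L^2(S_L;\mathbb R^m)$. Maximising pointwise, the largest value of $\operatorname{tr}(TQ)$ on this set is $\int h_{TM}\,dS_L=mV_1(L,TM)$. So (1) follows by separation.

Part (2) follows from (1) and the properties of $V_1$. For $R\in SL_m$, the body $RM$ is admissible for $RL$ whenever $M$ is admissible for $L$.

Since $S_{tL}=t^{m-1}S_L$, we have $\gamma(tL)=t^{m(1-m)}\gamma(L)$. This gives the inequality in (3). For the last claim, approximate $L$ from inside by polytopes and use (2). ∎

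The next lemma is the heart of the upper bound. It builds a dominating map from first-order information at an input where the channel is most likely to succeed.

**Lemma 12.** Let $\rho$ on $\mathbb R^n\times\mathbb R^m$ be the convolution of a Gaussian density with a bounded, compactly supported, log-concave function of positive integral. Suppose that $\int\rho(x,y)\,dy\le1$ for all $x$, and let $\gamma>\gamma_m$. Then there are an affine map $a$ and a log-concave function $q$ such that
$$\rho(x,y)\le q(y-a(x))\quad\text{for all }x,y,\qquad\int q\le e^mm!\,\gamma.$$

*Proof.* Write $\rho=e^{-\varphi}$. Then $\varphi$ is smooth and convex, $\nabla\varphi$ grows at most linearly, and $\rho$ has Gaussian decay. This justifies the differentiations and integrations by parts below.

The function $x\mapsto\int\rho(x,y)\,dy$ is continuous, positive and vanishes at infinity. After translating $x$ and multiplying $\rho$ by a constant at least $1$, we may assume that it has maximum $1$ at $x=0$. Let $Z$ be a random vector with density $\rho_0=\rho(0,-)$, and put
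$$\eta=\nabla_x\varphi(0,Z),\qquad\xi=\nabla_y\varphi(0,Z),\qquad H=\mathbb E\,\varphi(0,Z).$$
Maximality at $0$ gives the first of the following identities, and integration by parts gives the others:
$$\mathbb E\,\eta=0,\qquad\mathbb E\,\xi=0,\qquad\mathbb E\langle\xi,Z\rangle=m.\tag{3}$$

We first find a convex body $M$ and an $M$-valued function $W$ of $Z$ with
$$\mathbb E\,W\xi^{\mathsf T}=I,\qquad\operatorname{vol}M\le\gamma e^H.\tag{4}$$
If $m=1$, then $\mathbb E\max(\xi,0)=\max\rho_0\ge e^{-H}$. So we may take $W=1_{\xi>0}/\max\rho_0$ and $M=[0,1/\max\rho_0]$.

If $m\ge2$, we follow [9] and define a measure $S$ on the sphere by $\int g\,dS=\mathbb E\,|\xi|\,g(\xi/|\xi|)$. It is centred by (3). It is not supported in a hyperplane, since $\rho_0$ is integrable and so is not constant along any direction. Thus $S=S_L$ for a convex body $L$. Put $K_t=\{\rho_0\ge t\}$. The coarea formula, Minkowski's inequality and the triangle inequality in $L^{m/(m-1)}$ give
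$$\begin{aligned}
m\operatorname{vol}L=\int h_L(-\nabla\rho_0)\,dy&=\int_0^{\max\rho_0}mV_1(K_t,L)\,dt\\
&\ge m(\operatorname{vol}L)^{1/m}\int_0^{\max\rho_0}(\operatorname{vol}K_t)^{\frac{m-1}m}dt\\
&\ge m(\operatorname{vol}L)^{1/m}\,\|\rho_0\|_{m/(m-1)}.
\end{aligned}$$
By Jensen's inequality it follows that
$$(\operatorname{vol}L)^{m-1}\ge\big(\mathbb E\,\rho_0(Z)^{1/(m-1)}\big)^{m-1}\ge e^{-H}.$$
So $\gamma(L)<\gamma e^H$ by Lemma 11(3). Choose an admissible $M$ of volume at most $\gamma e^H$, with its map $w$. Then $W=w(\xi/|\xi|)$, given any value in $M$ when $\xi=0$, satisfies (4).

Since $\mathbb E\,\xi=0$, we may subtract $\mathbb E\,W$ from both $W$ and $M$ without affecting (4). So assume that $\mathbb E\,W=0\in M$.

Now fix $(x,y)$. By convexity of $\varphi$, the random variable
$$s=\varphi(x,y)-\varphi(0,Z)-\langle\eta,x\rangle-\langle\xi,y-Z\rangle$$
is non-negative. By (3) and (4),
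$$\mathbb E\,s=\varphi(x,y)-H+m,\qquad\mathbb E\,sW=a(x)-y,$$
where $a$ is the affine map
$$a(x)=\mathbb E\big[(\langle\xi,Z\rangle-\varphi(0,Z))W\big]-\mathbb E[W\eta^{\mathsf T}]\,x.$$
As $s\ge0$ and $W\in M$, we have $\mathbb E\,sW\in(\mathbb E\,s)M$. In terms of the gauge $\|z\|_M=\inf\{t>0\mid z\in tM\}$, this gives
$$\|a(x)-y\|_M\le\varphi(x,y)-H+m.$$
Hence $q(z)=\exp(m-H-\|{-z}\|_M)$ satisfies $\rho(x,y)\le q(y-a(x))$. Finally, $\int q=e^{m-H}m!\operatorname{vol}M\le e^mm!\,\gamma$. ∎

**Proposition 13.** $\kappa_m\le e^mm!\,\gamma_m$.

*Proof.* Fix $\gamma>\gamma_m$, put $\kappa=e^mm!\,\gamma$, and let $f\colon X\to\mathbb R^m$ be log-concave and non-zero. It suffices to dominate $f$ on the convex set $D=\{x\mid f(x)\ne0\}$. Passing to its affine hull, we may assume that $D$ has non-empty interior in $\mathbb R^n$.

Fix $\varepsilon>0$, and let $\rho=\rho_\varepsilon$ be as in Lemma 3, extended by zero outside $D\times\mathbb R^m$. The convex set $G=\{\rho>0\}$ projects onto $D$, and its fibres over $D$ have non-empty interior. Hence $G$ has non-empty interior $\Omega$. Moreover $\Omega$ projects onto $\operatorname{int}D$, and its fibres there are the interiors of those of $G$.

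For large $k$, let $\rho^{(k)}$ be the convolution of $\rho1_{kB}$ with the centred Gaussian density of covariance $I/k$ on $\mathbb R^{n+m}$. Its integrals over $y$ are at most $1$. By Lemma 12, the corresponding channel lies below $\kappa N_k$ for some noisy affine map $N_k$. Also $\rho^{(k)}\to\rho$ on $\Omega$, since $\rho$ is bounded and is continuous there. By Fatou's lemma and Lemma 9, there are $a$ and $\nu$ with
$$f(x)*U_\varepsilon\le\kappa\,\delta_{a(x)}*\nu\qquad\text{for }x\in\operatorname{int}D.$$
The left-hand side is non-zero and absolutely continuous, so $\nu$ has a density on $\mathbb R^m$. Lemma 4 now extends the inequality to all $x\in D$. Letting $\varepsilon\to0$ and applying Lemma 9 again gives $\kappa(f)\le\kappa$. ∎

To see that nothing has been lost, we pass through a problem about crisp concepts.

**Definition 14** (Shadows). Let $K\subseteq\mathbb R^n\times\mathbb R^m$ be a non-empty open convex set, all of whose fibres $K_x=\{y\mid(x,y)\in K\}$ have volume at most $1$. A *shadow* of $K$ is a set
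$$\{y-a(x)\mid(x,y)\in K\}$$
with $a$ affine. Let $\beta(K)$ be the infimum of the volumes of its shadows, and let $\beta_m$ be the supremum of $\beta(K)$ over all $n$ and all such $K$.

Up to translation, the shadows are the images of $K$ under the linear projections onto $\{0\}\times\mathbb R^m$.

**Lemma 15.** For $K$ as above, the density
$$\rho((x,t),y)=\begin{cases}e^{m(1-t)}&t>0\text{ and }(x,y)\in tK\\0&\text{otherwise}\end{cases}$$
defines a log-concave channel $f_K\colon\mathbb R^{n+1}\to\mathbb R^m$ with
$$\kappa(f_K)\ge\frac{e^mm!}{m^m}\,\beta(K).$$

*Proof.* The function $\rho$ is log-affine on an open convex cone. Its integral over $y$ is at most $(te^{1-t})^m\le1$, so $f_K$ is a log-concave channel.

Suppose that $f_K\le\kappa N$, where $N$ has affine part $(x,t)\mapsto Ax+tb+b'$. Its noise must have a density $q$ on $\mathbb R^m$, and the inequality of densities holds everywhere by Lemma 4. Let $\Sigma=\{y-Ax-b\mid(x,y)\in K\}$, a shadow of $K$. Evaluating at $((tx,t),ty)$ shows that $\kappa q\ge e^{m(1-t)}$ on $t\Sigma-b'$, for every $t>0$. Therefore
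$$\kappa=\int_0^\infty\operatorname{vol}\{\kappa q\ge\lambda\}\,d\lambda\ge\int_0^\infty t^m\operatorname{vol}(\Sigma)\,me^{m(1-t)}\,dt=\frac{e^mm!}{m^m}\operatorname{vol}\Sigma.\qquad∎$$

**Lemma 16.** $\beta_m\ge m^m\gamma_m$.

*Proof.* Let $L$ be a polytope of volume $1$, with outer unit facet normals $u_1,\dots,u_r$ and facet areas $\alpha_1,\dots,\alpha_r$. Thus $S_L=\sum_i\alpha_i\delta_{u_i}$ and $\sum_i\alpha_iu_i=0$. Identify the hyperplane $X=\{x\in\mathbb R^r\mid\sum_i\alpha_ix_i=m\}$ with $\mathbb R^{r-1}$, and put
$$K=\{(x,y)\in X\times\mathbb R^m\mid\langle u_i,y\rangle<x_i\text{ for all }i\}.$$
Its fibres are bounded. By Minkowski's inequality, each non-empty fibre satisfies
$$(\operatorname{vol}K_x)^{1/m}\le V_1(L,\overline{K_x})\le\frac1m\sum_i\alpha_ix_i=1.$$

As $0\notin X$, every affine map on $X$ can be written $a(x)=\sum_i\alpha_ix_iw_i$ with $w_i\in\mathbb R^m$. The points of $K$ are given by $x_i=\langle u_i,y\rangle+s_i$, where $y$ is arbitrary, $s_i>0$ and $\sum_i\alpha_is_i=m$. At such a point,
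$$y-a(x)=\Big(I-\sum_i\alpha_iw_iu_i^{\mathsf T}\Big)y-\sum_i\alpha_is_iw_i.$$
The shadow is open and convex, so if it has finite volume then it is bounded. In that case $\sum_i\alpha_iw_iu_i^{\mathsf T}=I$, and the closure of the shadow is $-mM$, where $M=\operatorname{conv}(w_1,\dots,w_r)$. This $M$ is admissible for $L$. Hence $\beta(K)\ge m^m\gamma(L)$, and Lemma 11(3) completes the proof. ∎

Together these give our first main result.

**Theorem 17** (The optimal cost). For every $m\ge1$,
$$\kappa_m=e^mm!\,\gamma_m\qquad\text{and}\qquad\beta_m=m^m\gamma_m.$$
In particular, $\kappa_m^{-1}f$ has a dilation for every $f\colon X\to Y$ in $\mathbf{LCon}_{\rm fin}$ with $Y\subseteq\mathbb R^m$, and no smaller constant has this property.

*Proof.* By Proposition 13 and Lemmas 15 and 16,
$$e^mm!\,\gamma_m\ge\kappa_m\ge\frac{e^mm!}{m^m}\,\beta_m\ge e^mm!\,\gamma_m.$$
The last statement follows from Theorem 7 and Lemma 9. ∎

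**Corollary 18.** Let $f\colon X\to\mathbb R^m$ be in $\mathbf{LCon}_{\rm fin}$.

1. $f$ is given by (2) for some linear subspace $V$, affine map $a$, and bounded log-concave Borel function $\rho$ on $X\times V$.
2. Some positive multiple of $f$ has a dilation whose state is a product of at most $m+1$ standard exponential distributions.

*Proof.* For (1), apply the proof of Theorem 7 to $\kappa_m^{-1}f$.

For (2), the density $q$ in that proof decays exponentially. So it lies below a multiple of $e^{-\|z\|_\Delta}$, for a large simplex $\Delta\subseteq V$ with $0$ in its interior. Run the proof again with the normalisation of this density, and a smaller multiple of $f$. The resulting $\omega$ has density proportional to $e^{-t}$ on a translate of the simplicial cone $\{(z,t)\mid t\ge\|z\|_\Delta\}$. It is therefore an affine image of $\dim V+1$ independent exponentials, and this affine map can be absorbed into $h$. ∎

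## 5 Evaluating the Constant

It remains to estimate $\gamma_m$. For the lower bound we take $L$ to be a ball. Let $M^*(M)$ be the average of $h_M$ over the sphere, and put
$$\mathcal U_m=\sup_M\ \inf_{T\in SL_m}\ \frac{M^*(TM)}{(\operatorname{vol}M/\operatorname{vol}B)^{1/m}},$$
the supremum being over all convex bodies in $\mathbb R^m$. We use two known bounds.

- The reverse Urysohn inequality of Paouris and Pathak [12, Corollary 1.4], also due to Bizeul [2], states that $\mathcal U_m\le C\sqrt{\log(em)}$.
- The planar reverse isoperimetric inequality (see [1]) states that every planar body has an affine image with $\text{perimeter}^2\le12\sqrt3\cdot\text{area}$. Since $M^*=\text{perimeter}/2\pi$ in the plane, this gives $\mathcal U_2^2\le3\sqrt3/\pi$.

**Lemma 19.** $\gamma_m\ge\mathcal U_m^{-m}$.

*Proof.* Let $M$ be admissible for the ball $L$ of volume $1$, whose surface area is $m(\operatorname{vol}B)^{1/m}$. For positive definite $T\in SL_m$, Lemma 11(1) gives
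$$m\le\operatorname{tr}T\le m(\operatorname{vol}B)^{1/m}M^*(TM).$$
By polar decomposition and the rotation invariance of $M^*$, the inequality between the outer terms holds for all $T\in SL_m$. Taking the infimum over $T$ yields $1\le\mathcal U_m(\operatorname{vol}M)^{1/m}$. ∎

For the upper bound we need a small admissible body for every $L$. We will use a simplex, obtained by dividing $S_L$ into pieces whose first moments span a large volume. For $m\ge3$, let $\tau_m$ be the number which a standard Gaussian exceeds with probability $1/m$. Standard tail bounds give $c\sqrt{\log m}\le\tau_m\le\sqrt{2\log m}$.

**Lemma 20** (Dividing an isotropic measure). Let $m\ge3$, and let $\sigma$ be a probability measure on $\mathbb S^{m-1}$ with $\int uu^{\mathsf T}d\sigma=I/m$. There are Borel functions $\phi_1,\dots,\phi_m\ge0$ with $\sum_i\phi_i\le1$ such that the vectors $v_i=\int\phi_i(u)\,u\,d\sigma$ satisfy
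$$|\det(v_1,\dots,v_m)|^{1/m}\ge\frac{\tau_m}{4\sqrt2\,e^3\,m^{3/2}}.$$

*Proof.* Write $\tau=\tau_m$. We choose the $\phi_i$ in turn, keeping the $v_i$ linearly independent and maintaining
$$r_i:=1-\sum_{j<i}\phi_j>0,\qquad Q_i:=\int r_i^{-1}\,d\sigma\le(1+1/m)^{i-1}.$$
At step $i$ write $r=r_i$ and $Q=Q_i\le e$. Let $P$ be the orthogonal projection onto $E=\{v_1,\dots,v_{i-1}\}^\perp$, which has dimension $k=m-i+1$. Put $J=\int r\,|Pu|\,d\sigma$. Since $|Pu|\le1$, the Cauchy–Schwarz inequality gives
$$\frac km=\int|Pu|^2\,d\sigma\le\int|Pu|^{1/2}\,d\sigma\le(JQ)^{1/2}.$$
Hence $J\ge k^2/(em^2)$.

Let $g$ be a standard Gaussian vector in $E$, and consider
$$C_g=\{u\mid\langle g,u\rangle>\tau|Pu|\},\qquad G(g)=\Big|\int_{C_g}r\,Pu\,d\sigma\Big|,\qquad R(g)=\frac mQ\int_{C_g}r^{-1}\,d\sigma.$$
Each $u$ lies in $C_g$ with probability at most $1/m$, so $\mathbb E\,R\le1$.

We bound $G$ below by taking the inner product with $g/|g|$. Writing $g_1$ for a coordinate of $g$ in $E$, rotation invariance gives
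$$\mathbb E\,G\ge J\;\mathbb E\Big[\frac{g_1}{|g|}1_{g_1>\tau}\Big]\ge\frac Jm\cdot\frac{\tau}{\sqrt{\tau^2+k-1}}\ge\frac{J\tau}{m\sqrt{2m}}=:A.$$
The second inequality is Jensen's, applied conditionally on $g_1$. The third uses $\tau^2\le m$.

It follows that $\mathbb E\big[G-\tfrac A2(1+R)\big]\ge0$. Fix $g$ with $G\ge\tfrac A2(1+R)$, and set
$$\lambda=\frac1{1+R},\qquad\phi_i=\frac\lambda2\,r\,1_{C_g}.$$
Then $r_{i+1}>0$ and $r_{i+1}^{-1}\le r^{-1}(1+\lambda1_{C_g})$. Thus $Q_{i+1}\le Q(1+\lambda R/m)\le Q(1+1/m)$, as required. Moreover,
$$|Pv_i|=\frac{\lambda G}2\ge\frac A4\ge\frac{\tau}{4\sqrt2\,e\,m^{3/2}}\Big(\frac km\Big)^2>0.$$
The absolute value of the determinant is the product of these numbers over $k=1,\dots,m$. Since $m!/m^m\ge e^{-m}$, the claim follows. ∎

**Theorem 21** (Values of the cost). We have
$$\kappa_1=e,\qquad\beta_1=1,\qquad\kappa_2=\frac{2\pi e^2}{3\sqrt3},\qquad\beta_2=\frac{4\pi}{3\sqrt3}.$$
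For all $m\ge2$, both $\kappa_m^{1/m}$ and $\beta_m^{1/m}$ lie between $cm/\sqrt{\log m}$ and $Cm/\sqrt{\log m}$.

*Proof.* By Theorem 17 it suffices to evaluate $\gamma_m$, and we have seen that $\gamma_1=1$.

Let $m=2$. Lemma 19 gives $\gamma_2\ge\pi/(3\sqrt3)$. Conversely, by the theorem of Blaschke and Sas [15], a planar body $L$ of area $1$ contains a triangle $\Delta$ of area at least $3\sqrt3/(4\pi)$. Let $z_i$ be its vertices, and let the opposite edges have lengths $\alpha_i$ and outer unit normals $u_i$. The barycentric coordinate $\lambda_i$ has gradient $-\alpha_iu_i/(2\operatorname{vol}\Delta)$. Differentiating $y=\sum_i\lambda_i(y)z_i$ therefore shows that $-\Delta/(2\operatorname{vol}\Delta)$ is admissible for $\Delta$. By Lemma 11(2),
$$\gamma(L)\le\gamma(\Delta)\le\frac1{4\operatorname{vol}\Delta}\le\frac\pi{3\sqrt3}.$$

Let $m\ge3$. Lemma 19 gives $\gamma_m^{1/m}\ge c/\sqrt{\log m}$. For the upper bound, let $L$ have volume $1$. By Petty's theorem [13], an $SL_m$-image of $L$ with least surface area has isotropic surface area measure. By Lemma 11(2) we may thus assume that $S_L=s\sigma$, with $\sigma$ as in Lemma 20. The isoperimetric inequality gives $s\ge m(\operatorname{vol}B)^{1/m}\ge2\sqrt m$.

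Take $\phi_i$ and $v_i$ from Lemma 20, let $v_1^*,\dots,v_m^*$ be the dual basis, and put $w=s^{-1}\sum_i\phi_iv_i^*$. Then
$$\int wu^{\mathsf T}dS_L=\sum_iv_i^*v_i^{\mathsf T}=I,$$
and $w$ takes values in the simplex $s^{-1}\operatorname{conv}(0,v_1^*,\dots,v_m^*)$. Hence
$$m!\,\gamma(L)\le\frac1{s^m|\det(v_1,\dots,v_m)|}\le\Big(\frac{2\sqrt2\,e^3\,m}{\tau_m}\Big)^m.$$
As $m/e\le(m!)^{1/m}\le m$, we conclude that $\gamma_m^{1/m}\le C/\sqrt{\log m}$, and the stated bounds follow. ∎

**Remark 22.** The results of [2, 12] are used only for the lower bound when $m\ge3$. The classical estimate $\mathcal U_m\le C\log(em)$ of Figiel, Tomczak-Jaegermann and Pisier (see [10]) would give $cm/\log m$ in its place.

## 6 Toy Application: Choosing from a Range

We finish with a simple process which has no dilation. An agent is given a range $(l,u)$ of acceptable values, say of sweetness, and must name a value inside it. They choose uniformly, but may fail to answer if the range is very narrow or very wide. On the space $\{(l,u)\mid l<u\}$ we model this by
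$$f((l,u),dy)=e^{1-(u-l)}\,1_{(l,u)}(y)\,dy.$$
With $t=u-l$, the agent answers with probability $te^{1-t}$, and so answers with certainty when $t=1$.

This is the channel $f_K$ of Lemma 15 for the strip $K=\{(x,y)\mid x<y<x+1\}$, in the coordinates $(l,t)$. Every shadow of $K$ contains a translate of a fibre, so $\beta(K)\ge1$. Hence $\kappa(f)\ge e$, and equality holds since $\kappa_1=e$. Any circuit of states and partial affine maps between finite-dimensional spaces which is proportional to $f$ therefore answers with probability at most $1/e$ on every input.

An optimal circuit is easy to describe. Draw independent standard exponentials $E_0,E_1$, test the crisp concept
$$E_0<u-l<E_0+E_1,$$
and on success output $l+E_0$. The output has density $e^{-s}e^{-(u-l-s)}=e^{-(u-l)}$ at $l+s$, for $0<s<u-l$. So this is a dilation of $e^{-1}f$.

**Future directions.** We have determined $\kappa_m$ numerically only for $m\le2$. In those cases Lemma 19 is an equality, and we do not know whether $\kappa_m=e^mm!\,\mathcal U_m^{-m}$ in every dimension. This would make the cost of dilating a channel exactly equivalent to the reverse Urysohn problem. It would also be useful to know the optimal cost when the input dimension is bounded, since our lower bound allows it to be arbitrarily large.
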